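# How Many Mistakes Can Don't-Know Predictions Save? Linear Separators in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds on trading mistakes for "I don't know" answers when a deterministic online algorithm learns linear separators with a margin. The separators form the unit ball of an arbitrary normed space, and the examples range over the whole dual ball. If $k$ mistakes and $T$ don't-know answers suffice at margin $\gamma$, then $O((k+1)\log^2(T+2))$ mistakes alone suffice at margin $C\gamma$. The constants do not depend on the norm, the dimension or the margin. For a fixed small margin we improve $\log^2$ to $\log$, which is optimal. We then show that no finite bound on don't-know answers, however large, improves the exponent with which the mistake bound grows as $\gamma\to0$. For the Euclidean norm we determine exactly when the number of don't-know answers can be made independent of the dimension.

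## 1 Introduction

Sayedi, Zadimoghaddam and Blum [SZB10] introduced a model between Littlestone's mistake-bound model [Lit88] and the KWIK framework [LLW08]. The learner may make $k$ mistakes, and tries to answer "I don't know" ($\perp$) as seldom as possible. For Euclidean separators with margin $\gamma$ in $\mathbb R^d$, they achieve $O(\log R)$ mistakes without $\perp$, where $R=(1+\sqrt d/\gamma)^d$. They also achieve $k$ mistakes with $O(R^{1/k}\log R)$ answers $\perp$. Thus $T$ such answers divide their mistake bound by roughly $\log T$.

Could a better algorithm, or a margin measured in another norm, give a much better exchange rate? Other concept classes do. Parities of $n$ bits need $n$ mistakes, yet $n$ answers $\perp$ remove all of them.

We show that this never happens for linear separators. In every norm, $T$ answers $\perp$ save at most a factor $O(\log^2T)$, up to a constant change in the margin. At a fixed margin they save at most $O(\log T)$ (Theorem 5). Moreover, if the mistake bound grows like $\gamma^{-q}$, then every learner with a finite bound on its $\perp$'s still makes $\Omega(\gamma^{-q})$ mistakes (Theorem 6). In the Euclidean norm, a dimension-free number of $\perp$'s saves a factor of exactly $4+o(1)$ as $\gamma\to0$ (Theorem 7).

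Demaine and Zadimoghaddam [DZ13] proved a lower bound in this model for disjunctions. Zhang and Chaudhuri [ZC16] characterized the optimal trade-off for any class by extended mistake trees. Our adversary follows such a tree, and our task is to build one knowing only that the ordinary mistake bound is large. General norms are studied without abstention in [SST11, ALMW26], and [BEG+26] studies abstention in a different, partly stochastic model. We know of no earlier lower bound for general norms in the model of [SZB10].

The closest geometric work is on convexified packing [BPST89, AMST04], which corresponds to $k=0$. The comparisons with ordinary packing in [AMST04] assume ellipsoids, or $K$-convexity and bounded diameter, or a packing exponential in the dimension. We have none of these assumptions. We must also separate large sets rather than points, so that the adversary can continue after a mistake.

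After defining the model, we develop the geometric tools in Section 2 and prove the three theorems in Section 3.

### 1.1 Model

Let $W$ be the closed unit ball of a real normed space of dimension at least two, possibly infinite. Let $X$ be the dual unit ball, and write $x\cdot w$ for the pairing. At margin $\gamma\in(0,1]$, an adversary presents examples $x\in X$. The learner answers $+$, $-$ or $\perp$, and then sees the label $y\in\{\pm1\}$. Some $w\in W$ must satisfy $y\,(x\cdot w)\ge\gamma$ in every round. Requiring unit vectors, as in [SZB10], changes nothing, because normalizing only increases margins.

A *$(k,T)$-learner* is a deterministic algorithm that makes at most $k$ mistakes and answers $\perp$ at most $T$ times on every such sequence. Its running time is unrestricted. Let $M(\gamma)$ be the least $k$ for which a $(k,0)$-learner exists, and put $M(\gamma)=0$ for $\gamma>1$. Logarithms are to base 2.

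A *$\Gamma$-tree of depth $m$* has a pair $(x_u,\theta_u)\in X\times\mathbb R$ for each sign string $u$ of length less than $m$. It has a nonempty finite *leaf set* $B_s\subseteq W$ for each $s\in\{\pm1\}^m$. We require
$$s_i\,(x_{s_{<i}}\cdot w-\theta_{s_{<i}})\ge\Gamma\qquad\text{for all } w\in B_s \text{ and } i\le m .$$
Let $D(\Gamma)$ be the supremum of the depths of $\Gamma$-trees. This is a sequential fat-shattering dimension [RST15].

Littlestone's argument gives $M(\Gamma)\le D(\Gamma)$. Predict the label whose version space contains the deeper tree; each mistake then lowers the largest available depth.

### 1.2 What Don't-Know Answers Can Save

The following example limits what a general lower bound can say.

**Example 1** *Let $W=[-1,1]^d$, so that $X$ is the $\ell_1$ ball. The coordinate vectors show that $M(\gamma)\ge d$ for all $\gamma\le1$.*

*Rounding the target's coordinates toward zero to multiples of $\gamma$ preserves all labels and leaves at most $(3/\gamma)^d$ candidates. Proposition 1 of [SZB10] therefore gives a $(k,T)$-learner with $T\le(k+1)(3/\gamma)^{d/(k+1)}$. For fixed $\gamma$ and $k\le d/\log d$, this means $(k+1)\log(T+2)=O(d)$. So a factor of order $\log T$ can be saved.*

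*At $\gamma=1$, each label reveals the target on the support of the example. There is then a $(0,d)$-learner, although $M(1)\ge d$. So a general bound must allow some change in the margin.*

## 2 Fans

A *$t$-fan with gap $h>0$* is a sequence of nonempty finite sets $A_1,\dots,A_t\subseteq W$, called *pieces*, with functionals $x_1,\dots,x_t\in X$ such that
$$x_i\cdot(w-w')\ge h\qquad\text{whenever } w\in A_i,\ w'\in A_j,\ i<j.$$
Its *thickness* is $\min_i|A_i|$. A fan of single points is a convexly separated sequence in the sense of [AMST04], read backwards. The pieces play the role of the floors in the egg game of [SZB10].

Until Section 3.3 we assume that a $(k,T)$-learner exists at margin $\gamma$, and we put
$$N=T+2,\qquad g=48\gamma,\qquad K=2^{11}.$$
Let $\ell$ be the least power of two with $2^\ell\ge N$, so that $\ell=O(\log N)$.

Every nonempty set has *rank* at least $0$. A set has rank at least $j+1$ if it contains an $N$-fan with gap $g$ whose pieces all have rank at least $j$.

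**Lemma 1** *The ball $W$ is covered by at most $2N^{k+1}$ sets, none of which has rank at least $k+1$.*

**Proof:** Fix $w_0\in W$ and $x_0\in X$ with $x_0\cdot w_0=1$. For $|\beta|\le1$, consider the slab $S_\beta=\{w\in W:|x_0\cdot w-\beta|\le g/4\}$.

We first convert thresholds on a slab into legal examples. For $w\in S_\beta$, $x\in X$ and $|\theta|\le1$, set
$$\tilde w=\frac{w+(1-x_0\cdot w)w_0}{3}\in W,\qquad \tilde x=\frac{x-\big(\theta+(1-\beta)\,x\cdot w_0\big)x_0}{4}\in X .$$
Then $12\,\tilde x\cdot\tilde w=x\cdot w-\theta+(\beta-x_0\cdot w)(x\cdot w_0)$. If $|x\cdot w-\theta|\ge g/2$, it follows that $\tilde x\cdot\tilde w$ has the sign of $x\cdot w-\theta$ and absolute value at least $g/48=\gamma$.

Suppose $S_\beta$ has rank at least $k+1$, and take a fan witnessing this. For $i<N$, choose a threshold $\theta_i$ that separates $A_i$ from the later pieces along $x_i$, with room $g/2$ on both sides. The adversary presents $\tilde x_1,\tilde x_2,\dots$ and responds to the answer on $\tilde x_i$ as follows.

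- On $\perp$, it gives the label $-$ and continues.
- On $-$, it gives the label $+$ and moves to $A_i$.
- On $+$, it gives the label $-$ and moves to $A_{i+1}$.

The learner cannot answer $\perp$ on all $T+1$ examples, since the resulting labels are realized by $\tilde w$ for $w\in A_N$. So it makes a mistake, and the adversary repeats the procedure inside the chosen piece. This forces $k+1$ mistakes, and any $w$ in the last piece gives a legal target $\tilde w$. Hence no slab has rank at least $k+1$.

It remains to count slabs. The slab $S_0$ contains a segment of length 2, and so more than $2/g$ collinear points with spacing $g$. Any $N^{k+1}$ consecutive such points have rank at least $k+1$, by repeated division into $N$ blocks. Thus $2/g<N^{k+1}$, and $\lceil4/g\rceil\le2N^{k+1}$ slabs cover $W$. □

Next we produce fans from trees by averaging along a random path. These averages are the sequential Rademacher sums of [RST15]. Their use here resembles the use of Maurey's lemma in [BPST89, AMST04].

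**Lemma 2** *Suppose a $\Gamma$-tree of depth $m$ satisfies $|x_u\cdot w-\theta_u|\le\sigma$ for every node $u$ and every point $w$ of every leaf set. If $m\ge8(\sigma/\Gamma)^2\ln(2t^2)$, there is a $t$-fan with gap $\Gamma/2$ in which each piece consists of at least half of some leaf set.*

**Proof:** For a path $s$, let
$$f_s(w)=\frac1m\sum_{i=1}^m s_i\,(x_{s_{<i}}\cdot w-\theta_{s_{<i}}).$$
The linear part of $f_s$ lies in $X$, and $f_s\ge\Gamma$ on $B_s$. For a fixed $w$ in any leaf set and a uniformly random $s$, the summands are martingale differences bounded by $\sigma$. Azuma's inequality gives
$$\Pr[f_s(w)>\Gamma/2]\le e^{-m\Gamma^2/(8\sigma^2)}\le\frac1{2t^2}.$$

Draw independent paths $s^1,\dots,s^t$. Delete from $B_{s^i}$ every $w$ with $f_{s^j}(w)>\Gamma/2$ for some $j\ne i$. The expected sum of the $t$ deleted fractions is less than $1/2$. So for some choice of paths every set keeps at least half its points, and the remainders form the fan. □

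A learner that saves many mistakes yields a set that has no thick fan, although all its large subsets contain trees.

**Lemma 3** *Let $m\ge\ell$ be an integer, and suppose $D(\Gamma)\ge120(k+1)m$. Then there are a finite $A\subseteq W$ and an integer $\tau\ge1$, with $|A|\ge2^{19m}\tau$, such that:*

*(a) $A$ contains no $N$-fan with gap $g$ and thickness at least $\tau$;*

*(b) every $B\subseteq A$ with $|B|\ge2^{1-m}|A|$ contains a $\Gamma$-tree of depth $m$ whose leaf sets have at least $2^{2m}\tau$ points each.*

**Proof:** Take a $\Gamma$-tree of depth $n=120(k+1)m$ with one point at each leaf. These points are distinct. For a nonempty set $P$ of leaves, let $P_v$ be its part below node $v$, and define
$$\operatorname{score}(P)=\max_{v:\,P_v\neq\emptyset}\Big(\log|P_v|+\tfrac12\operatorname{depth}(v)\Big).$$
Call a set of leaves *spread below $v$* if it lies below $v$ and, for every $j$, each node $j$ levels below $v$ holds at most a $2^{-j/2}$ fraction of it. If $v$ attains the score of $P$, then $P_v$ is spread below $v$. This maximization is a standard way to extract a spread set.

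We claim that some spread set $A$ with $|A|\ge2^{20m}$ has no $N$-fan with gap $g$ and thickness at least $2^{-20m}|A|$. Suppose not. We show by induction on $j$ that a score of at least $n/2+20mj$ implies rank at least $j$. For $j\ge1$, the set $P_v$ attaining the score has at least $2^{20m}$ points. It therefore has such a fan, and each piece has score at least $\operatorname{score}(P)-20m$. This completes the induction.

One of the sets of Lemma 1 contains at least $2^n/(2N^{k+1})$ leaves. Their score is at least $n-1-(k+1)\ell\ge n/2+20m(k+1)$, so their rank is at least $k+1$. This contradiction proves the claim.

Let $A$, spread below $v$, be given by the claim, and put $\tau=\lceil2^{-20m}|A|\rceil\le2^{-19m}|A|$. Then (a) holds.

For (b), consider the nodes $16m$ levels below $v$, which exist because $|A|\ge2^{20m}$. Call one *heavy* if it holds at least $2^{-16m-1}|B|$ points of $B$. Together the heavy nodes hold at least $|B|/2\ge2^{-m}|A|$ points, and each holds at most $2^{-8m}|A|$. So there are at least $2^{7m}$ of them.

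We now use the tree form of Sauer's lemma (cf. [RST15]). If a set of nodes at depth $j$ does not contain the leaves of a subdivided complete binary tree of depth $m$, it has at most $\sum_{i<m}\binom ji$ elements. This follows by induction, since at most one side of the root contains such a tree of depth $m-1$.

For $j=16m$ the bound is at most $(16e)^m<2^{7m}$, so the heavy nodes do contain such a tree. Its branching nodes keep their pairs $(x_u,\theta_u)$. Its leaf sets are the points of $B$ below the chosen heavy nodes, and each has size at least $2^{-17m}|A|\ge2^{2m}\tau$. □

Applying Lemma 2 directly to these trees loses a factor $\Gamma^{-2}$, because a functional may be large away from its own subtree. The next lemma removes this loss.

Fix $\tau$. For a finite set $P$ with at least $2\tau$ points, define
$$\operatorname{wid}(P)=\sup_{x\in X}\big(\tau\text{-th largest value of } x \text{ on } P\ -\ \tau\text{-th smallest value of } x \text{ on } P\big),$$
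where values are counted with multiplicity. Passing to a subset cannot increase the width. For any $x\in X$, deleting fewer than $2\tau$ *extreme points* of $P$ confines $x\cdot w$ to an interval of length at most $\operatorname{wid}(P)$.

**Lemma 4** *There is an absolute integer constant $c\ge1$ such that the following holds with $L=c\ell^2$. Suppose $A\subseteq W$ is finite, $|A|\ge2^{2L}\tau$, and $A$ contains no $N$-fan with gap $g$ and thickness at least $\tau$. Then some $B\subseteq A$ has $|B|\ge2^{-L}|A|$ and $\operatorname{wid}(B)\le Kg$.*

**Proof:** Passing from $P$ to a subset $P'$ *costs* $\log(|P|/|P'|)$. The cost of a fan is that of its smallest piece.

Every set below is reached from $A$ at total cost $O(\ell^2)$, and the steps need their sets to have at least $2^{O(\ell)}\tau$ points. Neither implied constant depends on $c$. For large $c$, every set therefore has at least $2^{-L}|A|\ge2^L\tau$ points, and all size requirements hold.

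*Step 1: fixing one functional. Given $P\subseteq A$ and $x\in X$, at cost $O(\ell)$ we can make $x\cdot w$ vary by less than $g$.*

Sort $P$ by decreasing $x\cdot w$, and take $2N$ consecutive blocks of size $\lfloor|P|/(2N)\rfloor\ge\tau$. If $x\cdot w$ varied by at least $g$ on every even block, the odd blocks would form a forbidden fan. So some even block works.

*Step 2: trimming. Given $P\subseteq A$, $t\ge2$ and $h>0$, one of the following holds.*

- *$P$ contains a $t$-fan with gap $h$ and thickness at least $|P|/(4N)$.*
- *There is $P'\subseteq P$ with $|P'|\ge|P|/2$ such that, whenever $2g+2h<\omega<\operatorname{wid}(P')$, the set $P'$ contains a 2-fan with gap $\omega-2g-2h$ and thickness at least $|P|/(4t)$.*

Start with $P$, and perform the following deletions while either applies for some $x\in X$ and $\theta\in\mathbb R$. Only surviving points are counted, and $|P|$ is always the original size.

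1. If at least $\tau$ points have $x\cdot w\ge\theta$, but fewer than $|P|/(4N)$ have $x\cdot w\ge\theta-g$, delete the latter points.
2. If at least $|P|/(4N)$ points have $x\cdot w\ge\theta$, but fewer than $|P|/(4t)$ have $x\cdot w\ge\theta-h$, delete the latter points.

The groups $\{x\cdot w\ge\theta\}$ from deletions of the first kind form a fan with gap $g$, so there are fewer than $N$ of them. If there are $t$ deletions of the second kind, their groups give the first alternative.

Otherwise the process ends with a set $P'$ of size at least $|P|/2$. Whenever at least $\tau$ points of $P'$ have $x\cdot w\ge\theta$, at least $|P|/(4t)$ have $x\cdot w\ge\theta-g-h$. Apply this to $x$ and $-x$, where $x$ witnesses $\operatorname{wid}(P')>\omega$. This gives the second alternative.

*Step 3: a fan at the current scale. Let $1\le b\le\ell$ be an integer, and let $\sigma=\operatorname{wid}(P)\ge16g$. At cost $O(b^2+\ell)$, we can find either a subset of width at most $\sigma/2$ or a $2^b$-fan with gap $\sigma/16$.*

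Put $t=2^b$, $h=\sigma/16$ and $m=\lceil512\ln(2t^2)\rceil=O(b)$. Grow a binary tree of depth $m$ from $P$, applying Step 2 at each node. We are done if this ever gives a $t$-fan by the first alternative, or a trimmed set of width at most $\sigma/2$. Otherwise, taking $\omega=\sigma/2$, each node has two children separated by $\sigma/4$, at cost at most $b+2$.

The result is a $(\sigma/8)$-tree. For each of its functionals, delete the extreme points of $P$. Fewer than $2^{m+1}\tau$ points are deleted, so every leaf set keeps at least half its points. Each $\theta_u$ lies between two surviving values of $x_u$. Hence $|x_u\cdot w-\theta_u|\le\sigma$ for all survivors, and Lemma 2 gives the fan.

In every case the cost is at most $m(b+2)+O(\ell)$.

*Step 4: combining fans. Let $t^r=2^\ell$. There is no complete $t$-ary tree of depth $r$ of nested sets $P_u\subseteq A$, each with at least $4^{\ell+2}\tau$ points, in which every internal node $u$ satisfies the following.*

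- *$\operatorname{wid}(P_u)>K^rg$.*
- *The children $P_{u1},\dots,P_{ut}$ form a fan with gap $\operatorname{wid}(P_u)/16$ and functionals $x_{u1},\dots,x_{ut}$.*
- *Each $x_{ui}$ varies by less than $g$ on $P_{ui}$.*

Suppose there were such a tree. For every internal node $u$ and every functional of the tree, delete the extreme points of $P_u$. Fewer than $2\cdot4^{\ell+1}\tau$ points are deleted, so each leaf keeps at least $\tau$. For a leaf $s=(s_1,\dots,s_r)$, put
$$y_s=\sum_{j=1}^r33^{-j}x_{s_1\dots s_j}\in X.$$
Let $w$ survive in $s$, and let $w'$ survive in a lexicographically later leaf. Suppose the two paths first differ at level $p$, and let $\sigma$ be the width at their last common node.

On $w-w'$, the functionals at levels before $p$ are at least $-g$. The one at level $p$ is at least $\sigma/16$, and the later ones are at least $-\sigma$. Since $\sigma>K^rg\ge33^{r+1}g$,
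$$y_s\cdot(w-w')\ \ge\ -\frac g{32}+33^{-p}\Big(\frac\sigma{16}-\frac\sigma{32}\Big)\ \ge\ g .$$
Thus the $2^\ell\ge N$ leaves contain a forbidden fan.

*Step 5: reducing the width.* For $r=\ell,\ell/2,\dots,1$ in turn, we find a set of width at most $K^rg$. In each round we start from the previous set, initially $A$, and try to build the tree of Step 4 with $t=2^{\ell/r}$. We stop as soon as any set has width at most $K^rg$. By Step 4, this must happen.

When $r=\ell$, we need a 2-fan at each node. Apply Step 2 with fan size $N$ and $h=g$, so that its first alternative is impossible. Replace the node's set by the trimmed set, of width $\sigma$ say. Unless we stop, this set contains a 2-fan with gap $\sigma/2-4g\ge\sigma/16$. Apply Step 1 to each piece and its functional. Each level costs $O(\ell)$, so the round costs $O(\ell^2)$.

When $r<\ell$, we start with width at most $K^{2r}g$. At each node, apply Step 3 with $b=\ell/r$. If it returns a narrower subset, replace the node's set by that subset and repeat. Once it returns a fan, apply Step 1 to each piece and its functional.

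Before we stop, any path meets at most $r$ fans and at most $11r$ halvings of the width. The round therefore costs
$$O\big(r(b^2+\ell)\big)=O(\ell^2/r+r\ell).$$
Both terms sum to $O(\ell^2)$ over the powers of two $r\le\ell$. The round $r=1$ produces $B$. □

## 3 The Limits of "I Don't Know" Predictions

Let $C=2^{17}$, so that $(K+4)g\le C\gamma$. We have not tried to optimize this constant.

### 3.1 The Exchange Rate in an Arbitrary Norm

**Theorem 5** *In any normed space, if a $(k,T)$-learner exists at margin $\gamma$, then*
$$M(C\gamma)=O\big((k+1)\log^2(T+2)\big)\quad\text{and}\quad M(C\gamma)=O\big(\gamma^{-2}(k+1)\log(T+2)\big).$$
*The implied constants are absolute.*

**Proof:** For the first bound, put $\Gamma=Kg$ and $m=L+1$, and suppose $D(\Gamma)\ge120(k+1)m$. Take $A$ and $\tau$ from Lemma 3, and then $B$ from Lemma 4. By Lemma 3(b), $B$ contains a $\Gamma$-tree whose leaf sets have at least $\tau$ points. The functional at its root shows that $\operatorname{wid}(B)\ge2Kg$, a contradiction. Hence
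$$M(C\gamma)\le D(\Gamma)<120(k+1)(L+1).$$

For the second bound, put $\Gamma=2g$ and $m=\ell+\lceil8g^{-2}\ln(2N^2)\rceil$, and again suppose $D(\Gamma)\ge120(k+1)m$. Apply Lemma 3(b) with $B=A$, and then Lemma 2 with $\sigma=2$ and $t=N$. This gives an $N$-fan in $A$ with gap $g$ and thickness at least $\tau$, contrary to Lemma 3(a). So $M(C\gamma)\le D(\Gamma)<120(k+1)m$. □

Read as a lower bound, the first estimate says that
$$T+2\ \ge\ \exp\Big(\Omega\big(\sqrt{M(C\gamma)/(k+1)}\big)\Big).$$
For fixed $\gamma\le1/C$, the second estimate removes the square root. Example 1 shows that it is then tight up to a factor depending only on $\gamma$.

### 3.2 Any Finite Number of Don't-Know Answers

Theorem 5 says little when $T$ is enormous, for instance a tower of height $1/\gamma$. We now give a bound in which $T$ does not appear. Define the *mistake exponent* of the space by
$$q=\limsup_{\varepsilon\to0}\frac{\log M(\varepsilon)}{\log(1/\varepsilon)}\in[0,\infty].$$
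It is $0$ in finite dimension and $2$ in infinite-dimensional Hilbert space.

**Theorem 6** *In any normed space, if a $(k,T)$-learner with $T<\infty$ exists at a margin $\gamma<1/C$, then $q<\infty$ and*
$$k+1\ge\tfrac1{120}(C\gamma)^{-q}.$$

**Proof:** Put $\rho=(K+4)g<1$, $Q=120(k+1)$ and $E=L+1+\lceil\log(1/g)\rceil$. We show that for every $\delta>0$ with $D(\delta)<\infty$,
$$D(\rho\delta)\le Q\,(D(\delta)+E).\tag{1}$$

Suppose not. Apply Lemma 3 with $\Gamma=\rho\delta$ and $m=D(\delta)+E$, and then Lemma 4. We obtain a set $B$ of width at most $Kg$ containing a $\Gamma$-tree of depth $m$. Its leaf sets satisfy $|B_s|\ge2^{2m}\tau\ge\tau/g$.

Replace each $B_s$ by its centroid $z_s$. This preserves the inequalities of the tree. For any $x\in X$, all values of $x$ on $B$ lie in an interval of length at most $Kg$, apart from fewer than $\tau$ on each side. So $x\cdot z_s$ is within $2\tau/|B_s|\le2g$ of that interval. Hence $\|z_s-z_{s'}\|\le\rho$ for all $s,s'$.

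Translate one centroid to the origin and divide by $\rho$, adjusting the thresholds accordingly. The result is a $\delta$-tree in $W$ of depth $m>D(\delta)$. This contradiction proves (1).

Since $D(2)=0$, iterating (1) gives $D(2\rho^i)\le2EQ^i$ for all $i$. Now $M\le D$ and $D$ is nonincreasing, so $q\le\log Q/\log(1/\rho)$. The number $T$ entered only through $E$, which does not affect this limit. Therefore $Q\ge\rho^{-q}\ge(C\gamma)^{-q}$. □

Thus, when $0<q<\infty$, the optimal number of mistakes is $\gamma^{-q+o(1)}$ both without $\perp$ and with an arbitrary finite budget $T(\gamma)$.

### 3.3 The Euclidean Norm

In $\mathbb R^d$ with $d\ge\gamma^{-2}$, the Perceptron bound [Nov62] and an orthonormal sequence of examples give $M(\gamma)=\lfloor\gamma^{-2}\rfloor$. We now find exactly how much a dimension-free number of $\perp$'s can save. For $u>1$, let
$$f(u)=u+\frac{4}{1-1/u}=u+4+\frac4{u-1}.$$
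This function has minimum $9$ at $u=3$ and increases on $[3,\infty)$. Put $u_0=3$ and $u_{j+1}=f(u_j)$. Then $u_1=9$, $u_2=13.5$, and $u_j=4j+O(\log j)$.

The learner is the online maximum-margin rule analyzed by Li and Long [LL02], with a band in which it abstains.

**Algorithm 1** *Maximum Margin with a Don't-Know Band*

*Fix $a\in(0,1)$. Let $z$ be the shortest vector with $y\,(x\cdot z)\ge1$ for all labeled examples seen so far. On a new example $x$, answer the sign of $x\cdot z$ if $|x\cdot z|\ge a$, and answer $\perp$ otherwise.*

**Theorem 7** *Euclidean separators with margin $\gamma$ in $\mathbb R^d$ can be learned with $k$ mistakes and a number of $\perp$'s bounded independently of $d$ if and only if $\gamma^{-2}<u_{k+1}$.*

**Proof:** Suppose $\gamma^{-2}<u_{k+1}$, and run Algorithm 1 with $a$ chosen so that $a^2u_{k+1}>\gamma^{-2}$. The target divided by $\gamma$ is always feasible, so $u=\|z\|^2\le\gamma^{-2}$ throughout.

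If a round changes $z$ to $z+\Delta$, the minimality of $z$ gives $z\cdot\Delta\ge0$. So $u$ grows by at least $\|\Delta\|^2$. After a $\perp$ we have $\|\Delta\|\ge1-a$, and hence there are at most $\gamma^{-2}(1-a)^{-2}$ such rounds.

On a mistake, write $yx=-(\alpha/u)z+v$ with $\alpha\ge a$ and $v$ orthogonal to $z$. Then $\|v\|^2\le1-a^2/u$, and
$$2a\le1+\alpha\le y\,(x\cdot\Delta)\le v\cdot\Delta .$$
It follows that $u>a^2$ and $\|\Delta\|^2\ge4a^2/(1-a^2/u)$. So the mistake raises $u/a^2$ to at least $f(u/a^2)$. After $j\ge1$ mistakes, $u\ge a^2u_j$. By the choice of $a$, there are at most $k$ mistakes.

Now suppose $\gamma^{-2}\ge u_{k+1}$. The adversary keeps a vector $z$ with $y\,(x\cdot z)=1$ on all past examples, starting from $z=\sqrt3\,e_1$. In round $i<d$, with $u=\|z\|^2$, it presents the unit vector
$$x=-z/u+\sqrt{1-1/u}\;e_{i+1}.$$
If the answer is $+$ or $\perp$, it gives the label $-$ and keeps $z$. If the answer is $-$, it gives the label $+$ and adds $2e_{i+1}/\sqrt{1-1/u}$ to $z$. This preserves the invariant and changes $u$ to $f(u)$.

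Up to and including mistake number $k+1$, we have $u\le u_{k+1}$, so $\gamma z$ is a legal target. Every round is a mistake or a $\perp$. A learner with at most $k$ mistakes therefore answers $\perp$ at least $d-1-k$ times. □

In particular, dimension-free KWIK learning is possible exactly when $\gamma>1/3$. As $\gamma\to0$, the least number of mistakes that permits a dimension-free bound is $(\tfrac14+o(1))\gamma^{-2}$.

## 4 Conclusion

For linear separators with examples from the whole dual ball, the logarithmic exchange rate of [SZB10] can be improved at most to its square, in any norm, up to a constant change in the margin. At a fixed margin its order cannot be improved. No finite budget of don't-know answers changes the mistake exponent.

We have not determined whether $\log^2(T+2)$ in Theorem 5 can be replaced by $\log(T+2)$ uniformly in $\gamma$. Sharpening Lemma 4 to $L=O(\ell)$ does not appear to be a way to do so. Together with [AMST04, Theorem 2], its case $\tau=1$ would imply the duality conjecture for metric entropy, which a recent preprint refutes [Ope26].

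## References

[ALMW26] Y. Ashlagi, R. Livni, S. Moran, and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

[AMST04] S. Artstein, V. Milman, S. Szarek, and N. Tomczak-Jaegermann. On convexified packing and entropy duality. *Geometric and Functional Analysis*, 14(5):1134–1141, 2004.

[BEG+26] M. Blanchard, E. Edelman, S. Goel, S. Narayanan, and J. Yu. Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579, 2026.

[BPST89] J. Bourgain, A. Pajor, S. Szarek, and N. Tomczak-Jaegermann. On the duality problem for entropy numbers of operators. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, pages 50–63, 1989.

[DZ13] E. D. Demaine and M. Zadimoghaddam. Learning disjunctions: near-optimal trade-off between mistakes and "I don't know's". In *SODA*, pages 1369–1379, 2013.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

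[LL02] Y. Li and P. M. Long. The relaxed online maximum margin algorithm. *Machine Learning*, 46:361–387, 2002.

[LLW08] L. Li, M. L. Littman, and T. J. Walsh. Knows what it knows: a framework for self-aware learning. In *ICML*, pages 568–575, 2008.

[Nov62] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, pages 615–622, 1962.

[Ope26] OpenAI. Counterexamples to the duality conjecture for metric entropy. Preprint, github.com/openai/math, 2026.

[RST15] A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 161:111–153, 2015.

[SST11] N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. In *NIPS*, 2011.

[SZB10] A. Sayedi, M. Zadimoghaddam, and A. Blum. Trading off mistakes and don't-know predictions. In *NIPS*, 2010.

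[ZC16] C. Zhang and K. Chaudhuri. The extended Littlestone's dimension for learning with mistakes and abstentions. In *COLT*, pages 1584–1616, 2016.
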